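# The Memory–Sample Trade-off of Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods such as PAGE-PG find an $\epsilon$-stationary policy from $O(\epsilon^{-3})$ trajectories while storing only a few vectors. For policies with few parameters, methods that store and reweight all past trajectories need only $\tilde O(\epsilon^{-2})$. We show that this gap is caused by memory, and we determine the whole curve between the two rates. For policies with polylogarithmically many parameters, the optimal number of trajectories for a learner with $S$ bits of memory is $\tilde\Theta(\epsilon^{-2}+\epsilon^{-3}/\sqrt S)$. The lower bound allows arbitrary update rules and unlimited computation. It holds with two actions, horizon one and importance weights at most 2. Hence no estimator with small memory improves on the exponent of PAGE-PG, and the rate $\epsilon^{-2}$ requires about as much memory as the entire data set. The main tool is a new streaming inequality: a learner with $S$ bits gains advantage only $O(\gamma\sqrt S)$ from a hidden signal of amplitude $\gamma$.

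## 1 Introduction

In episodic reinforcement learning (RL), a policy $\pi_\theta$ with $\theta\in\mathbb R^d$ induces a distribution $p_\theta$ over trajectories $\tau$. Policy gradient (PG) methods seek a large expected return

$$J(\theta)=\mathbb E_{\tau\sim p_\theta}R(\tau). \tag{1}$$

They estimate its gradient through the identity

$$\nabla J(\theta)=\mathbb E_{\tau\sim p_\theta}\,d(\tau,\theta),\qquad d(\tau,\theta)=R(\tau)\nabla\log p_\theta(\tau). \tag{2}$$

Their cost is the number of trajectories needed to reach an *$\epsilon$-stationary* point, that is, one with $\|\nabla J(\theta)\|\le\epsilon$.

Discarding every trajectory after one update gives cost $O(\epsilon^{-4})$. Variance reduction lowers this to $O(\epsilon^{-3})$ by compressing past experience into one running gradient estimate. Mehillaj, Kopylov, Mandula and Gasser [1] try to do better by combining two such compressions, probabilistic switching and momentum, in the estimator PAGESTORM-PG. They leave lower bounds open.

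Their assumptions include bounded variance of the importance weights. Under this assumption every old trajectory stays informative about every new policy, and keeping all trajectories gives $\tilde O(\epsilon^{-2})$ in low dimension [2]. So in low dimension $\epsilon^{-3}$ is not a statistical limit. Could a better estimator obtain the benefit of a replay buffer without storing one?

In this work, we prove that it cannot. Up to logarithms, saving a factor $r$ in trajectories over PAGE-PG takes $r^2$ bits of memory, and that much suffices, until the rate $\epsilon^{-2}$ is reached. We know of no earlier memory–sample lower bound for finding stationary points, in RL or in non-convex stochastic optimization.

Section 2 reviews earlier work and describes the model and an algorithm. Section 3 states the trade-off and places known methods on it. Section 4 presents the statements behind it, and Section 5 concludes. All proofs are in Appendix A.

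## 2 Models and Methods

Section 2.1 collects the closest results. Section 2.2 defines learners with bounded memory, and Section 2.3 gives a learner that attains the trade-off.

### 2.1 Related Work

1. **Recursive estimators.** SRVR-PG [3] and PAGE-PG [4] use $O(\epsilon^{-3})$ trajectories. The latter adapts PAGE [5], as does [1]. These methods and STORM-PG [6] store $O(d)$ numbers.

2. **Trajectory reuse.** Montenegro et al. [2] obtain $\tilde O(\epsilon^{-2})$ in our normalization, with dimension-dependent constants, by storing $\tilde O(\epsilon^{-2})$ trajectories. They compare the memory and sample requirements of existing methods. Our question is whether those requirements are necessary.

3. **Lower bounds without a memory limit.** Arjevani et al. [7] prove $\Omega(\epsilon^{-3})$ for stochastic gradient oracles in dimension polynomial in $1/\epsilon$. Paczolay et al. [8] transfer this to a black-box model of policy optimization, and note that it does not cover observed trajectories. In our regime, no such bound can hold without a memory limit.

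4. **Lower bounds with a memory limit.** Raz [9] showed that learning parities needs quadratic memory or exponentially many samples. Garg, Raz and Tal [10] extended this to many learning problems. For $m$-bit parities with bias $\gamma$, Garg, Kothari, Liu and Raz [11] proved a memory bound of $\Omega(m^2/\gamma)$ and conjectured $\Omega(m^2/\gamma^2)$. Our tight trade-off needs the quadratic dependence on $1/\gamma$. We prove it without the factor $m^2$, and borrow the idea of truncating likelihoods from this line of work. Other memory bounds concern linear regression [12] and convex optimization [13].

Our hard objective uses two familiar devices. One is a hidden path surrounded by a flow back to its start [14]. The other is periodic repetition with both maxima and minima hidden [15]. We store the value gained along the path in a binary indexed tree [16].

### 2.2 Learners with Bounded Memory

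The policy class is known and the environment is not. As in [1], we assume bounded returns, bounded policy derivatives and bounded importance-weight variance. For all $\theta,\theta'$, states $x$ and actions $a$,

$$|R(\tau)|\le1,\quad \|\nabla\log\pi_\theta(a|x)\|\le G,\quad\|\nabla^2\log\pi_\theta(a|x)\|\le G,\quad \mathbb E_{p_{\theta'}}\big[(p_\theta/p_{\theta'})^2\big]\le W. \tag{3}$$

The horizon $H$ and the numbers $G\ge1$, $W\ge2$ are treated as constants. A trajectory is encoded in $b$ bits.

An **$S$-bit learner** has a state $v_i\in\{0,1\}^S$ after $i$ trajectories. It chooses any behavior policy as a function of $v_{i-1}$ and observes one fresh trajectory in full. It then computes $v_i$ from $v_{i-1}$ and that trajectory. Its output is a function of its last state.

These functions are arbitrary. They may depend on $i$, on the policy class and on a random seed, none of which counts as memory. The learner does not control the randomness of the environment.

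### 2.3 Replay-Started PAGE-PG

The cost of PAGE-PG is proportional to its initial optimality gap, apart from an additive $O(\epsilon^{-2})$. We use a buffer once to make that gap small. Let

$$\Phi(\theta)=J(\theta)-\Omega_\epsilon(\theta),\qquad \Omega_\epsilon(\theta)=\tfrac\epsilon2\sqrt{1+\|\theta\|^2}.$$

Let $\mathcal C$ be an $\epsilon$-net of the ball of radius $5/\epsilon$, of size at most $(1+10/\epsilon^2)^d$. Put $\ell_0=\log(50|\mathcal C|)$.

**Algorithm 1** Replay-started PAGE-PG

**Input:** buffer size $M$, batch size $B$, number of iterations $K$, step size $\eta$.

1. If $M\le\ell_0$, set $\theta_0=0$. Otherwise store $M$ trajectories $\tau_i\sim p_0$, and let $\theta_0\in\mathcal C$ maximize
$$\frac1M\sum_{i=1}^M\min\Big\{\frac{p_\theta(\tau_i)}{p_0(\tau_i)},\sqrt{M/\ell_0}\Big\}R(\tau_i)-\Omega_\epsilon(\theta).$$
2. Let $g_0$ be the mean of $d(\tau,\theta_0)$ over $B^2$ trajectories from $p_{\theta_0}$.
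3. For $t=0,\dots,K-1$, set $\theta_{t+1}=\theta_t+\eta(g_t-\nabla\Omega_\epsilon(\theta_t))$. Then, sampling from $p_{\theta_{t+1}}$:
   - with probability $1/B$, let $g_{t+1}$ be the mean of $d(\tau,\theta_{t+1})$ over $B^2$ trajectories;
   - otherwise, let $g_{t+1}$ be $g_t$ plus the mean, over $B$ trajectories, of $d(\tau,\theta_{t+1})-\frac{p_{\theta_t}(\tau)}{p_{\theta_{t+1}}(\tau)}d(\tau,\theta_t)$.

**Output:** $\theta_t$ for a uniformly random $t<K$.

Each $g_t$ is projected onto the ball of radius $HG$, and numbers are kept with $O(\log(d/\epsilon))$ bits.

## 3 Results

### The trade-off

Fix a sufficiently large constant $C$. Consider the problems satisfying (3) with $d\le C\log^2(1/\epsilon)$ and $b\le C\log(1/\epsilon)$. Let $N^*(\epsilon,S)$ be the least number of trajectories with which, for every such policy class, some $S$-bit learner finds an $\epsilon$-stationary point with probability at least $2/3$ in every such environment.

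Proposition 4.1 and Theorem 4.4 below show that, for a constant $C'$ and all $S\ge C'\log^3(1/\epsilon)$,

$$\boxed{\,N^*(\epsilon,S)=\tilde\Theta\Big(\frac1{\epsilon^2}+\frac1{\epsilon^3\sqrt S}\Big).\,} \tag{4}$$

The tilde hides powers of $\log(1/\epsilon)$. The condition on $S$ only leaves room for a few parameter vectors. The lower bound holds for every $S\ge1$, and extends to every larger dimension by adding unused parameters.

### Comparison of different algorithms

| Method | Memory in bits | Trajectories | Lower bound at this memory |
|---|---|---|---|
| Plain policy gradient | $\tilde O(1)$ | $O(\epsilon^{-4})$ | $\tilde\Omega(\epsilon^{-3})$ |
| SRVR-PG, PAGE-PG [3, 4] | $\tilde O(1)$ | $O(\epsilon^{-3})$ | $\tilde\Omega(\epsilon^{-3})$ |
| Algorithm 1 | $S\le\epsilon^{-2}$ | $\tilde O(\epsilon^{-3}/\sqrt S)$ | $\tilde\Omega(\epsilon^{-3}/\sqrt S)$ |
| Full reuse [2] | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ | $\tilde\Omega(\epsilon^{-2})$ |

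Table 1: Guarantees for polylogarithmic dimension and arithmetic precision.

PAGE-PG and full reuse are both optimal for the memory they use. No choice of switching probability, momentum weight or batch sizes gives PAGESTORM-PG an exponent below 3. The same holds for every method that stores $\mathrm{poly}(d)$ numbers, including methods that maintain Hessian or Fisher matrices.

## 4 Discussion

The two halves of (4) have the same explanation. A buffer of $S$ bits reveals the value of every policy to accuracy about $1/\sqrt S$. Below that accuracy, a learner must follow the gradient. A path of slope $\epsilon$ and height $1/\sqrt S$ has about $1/(\epsilon\sqrt S)$ unit steps, and each costs about $\epsilon^{-2}$ trajectories. The difficulty is to exclude every other use of the memory, since each trajectory carries information about all steps of the path.

### 4.1 Convergence Analysis

The upper bound is the easier half. It combines uniform convergence with the analysis of [5].

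**Proposition 4.1.** *Assume (3), and let $\epsilon\le1/2$ and $M\ge1$. For suitable $B,K,\eta$, Algorithm 1 finds an $\epsilon$-stationary point with probability at least $2/3$, using $Mb+O(d\log(d/\epsilon))$ bits and*

$$O\Big(M+\epsilon^{-2}+\epsilon^{-3}\min\Big\{1,\sqrt{d\log(1/\epsilon)/M}\Big\}\Big)$$

*trajectories.*

Taking $M=\lfloor\min\{S/(2b),\epsilon^{-2}\}\rfloor$ gives the upper bound in (4). Step 1 is an exhaustive search, so this is a guarantee on memory and samples only.

### 4.2 Lower Bound Analysis

We state two lemmas and then the main theorem. The first lemma limits what any stream processor can retain about a weak signal at an unknown location.

Let $Q$ be a distribution of samples $\xi$, and let $\nu$ be a distribution of a hidden parameter $\kappa$, both on finite sets. Call a family of functions $\mu_\kappa(\xi)$ **$(\gamma,\lambda)$-faint** if $\mathbb E_Q\mu_\kappa=0$ and $|\mu_\kappa|\le\gamma$ for all $\kappa$, and

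$$\mathbb E_Q\big(\mathbb E_\nu[u(\kappa)\mu_\kappa(\xi)]\big)^2\le\gamma^2\lambda\,\mathbb E_\nu u^2\quad\text{for every function }u. \tag{5}$$

For example, $\gamma$ times a uniformly chosen member of a family of $2^m$ centered orthonormal sign functions is $(\gamma,2^{-m})$-faint.

**Lemma 4.2.** *Let $\mu$ and $\mu'$ be $(\gamma,\lambda)$-faint, let $0<\rho\le1$, and let $S\ge1$ satisfy $\gamma\sqrt S\le1/100$. A deterministic program with $S$ bits of memory reads $N$ independent samples. Let $P_\kappa$ and $P'_\kappa$ be the laws of its final state when the samples have $Q$-densities $1+\mu_\kappa$ and $1+\mu_\kappa+\rho\mu'_\kappa$. Then*

$$\mathbb E_\nu\,\mathrm{TV}(P_\kappa,P'_\kappa)\le7\rho\gamma\sqrt S+2N^7\lambda^{1/3}. \tag{6}$$

The first term is the advantage that one gets by storing about $S$ samples. The lemma says that processing the others adds almost nothing. With $\mu=0$, it shows that learning an $m$-bit parity of bias $\gamma$ needs $\Omega(\gamma^{-2})$ bits or $2^{\Omega(m)}$ samples. The factor $\rho$ will let us remove many signals one at a time while the others remain present.

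The second lemma hides a chain of $T$ keys in an environment. Each key locates a hint of amplitude $\tilde O(\epsilon)$ about the next one. A direct encoding would give the $t$-th key amplitude $t\epsilon$, for a total of order $T^2\epsilon$. The lemma achieves a total of $\tilde O(T\epsilon)$.

**Lemma 4.3.** *Let $\epsilon$ be sufficiently small, $k=\lceil\log_2(1/\epsilon)\rceil$ and $m=250k$. There are $\delta=\Theta(k^4\epsilon)$, $A=\Theta(k^6\epsilon)$ and an absolute constant $c_0>0$ with the following property.*

*For every integer $4\le T\le c_0/(kA)$ there is a policy class with actions $\pm1$, states $x\in\{0,1\}^{O(k)}$, dimension $d=O(k^2)$, $G=1$ and $\pi_\theta(a|x)\in[1/3,2/3]$. For all keys $\kappa_1,\dots,\kappa_T\in\{\pm1\}^m$ with $\kappa_1=(1,\dots,1)$, there is a one-step environment such that:*

*(a) The environment draws $\xi=(x,y)$, with $y\in\{\pm1\}$, from the density $1+y/4+\sum_{t=1}^T\mu_t(\xi)$ relative to the uniform law. Action $a$ earns $ay$.*

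*(b) The signals are*
$$\mu_t(\xi)=y\sum_jc_{t,j}\,\chi_{t,\kappa_t,j}(x),$$
*where the $\chi_{t,\sigma,j}$ are fixed, distinct, nonconstant parity functions. The magnitudes $|c_{t,j}|$ do not depend on the keys, and $\gamma_t=\sum_j|c_{t,j}|>0$ satisfies $\sum_t\gamma_t\le6kAT$. For $t<T$, there are $m$ coefficients of $\mu_t$ equal to $\delta\kappa_{t+1,1},\dots,\delta\kappa_{t+1,m}$. All other coefficients of $\mu_t$ depend only on $\kappa_1,\dots,\kappa_t$.*

*(c) A map that does not depend on the keys sends every $\epsilon$-stationary point of $J$ in $\mathbb R^d$ to $\kappa_T$.*

Together, the two lemmas force the learner to discover the keys in order and to pay for each with new trajectories.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\epsilon$ and all $S\ge1$. There are a two-action policy class and a distribution over environments, satisfying (3) with*

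$$H=G=1,\qquad W=2,\qquad d=O(\log^2(1/\epsilon)),\qquad b=O(\log(1/\epsilon)),$$

*on which every $S$-bit learner that uses at most*

$$\frac{c}{\log^{22}(1/\epsilon)}\Big(\frac1{\epsilon^2}+\frac1{\epsilon^3\sqrt S}\Big)$$

*trajectories outputs an $\epsilon$-stationary point with probability at most $1/10$.*

The proof gives the learner the whole sample $\xi$, and $J$ is an average of bounded, Lipschitz, smooth functions determined by $\xi$. The theorem therefore also applies to one-pass non-convex stochastic optimization, even when each sampled loss is revealed in full, as in the global oracle model of [17].

## 5 Summary

For policies of polylogarithmic dimension, we determined the optimal number of trajectories at every memory budget, up to logarithms. Variance reduction and full trajectory reuse are the two ends of one curve, along which $N^2S=\tilde\Theta(\epsilon^{-6})$.

Three questions remain open. We have not determined the dependence on $d$ when $d$ is large. We do not know whether the interior of the curve can be attained in polynomial time. Finally, our policy class is built for the proof, and specific network architectures may admit a better trade-off.

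## A Proofs

### Proof of Proposition 4.1

*The initial gap.* Outside the ball of radius $5/\epsilon$ we have $\Phi<-3/2\le\Phi(0)$. So $\Phi$ attains its maximum in that ball, and every point of the ball has gap $O(1)$.

Let $M>\ell_0$. Clipping the weights in Step 1 creates bias at most $W\sqrt{\ell_0/M}$. The clipped summands have second moment at most $W$ and magnitude at most $\sqrt{M/\ell_0}$. By Bernstein's inequality and a union bound, all estimates on $\mathcal C$ have error $O(\sqrt{\ell_0/M})$, except with probability $1/25$. Since $\Phi$ is $O(1)$-Lipschitz, in both cases of Step 1 we then have

$$\max\Phi-\Phi(\theta_0)\le\Delta,\qquad\Delta=O\big(\epsilon+\min\{1,\sqrt{\ell_0/M}\}\big).$$

Condition on such a $\theta_0$.

*The estimation error.* Put $\sigma=HG$, $L=1+\sqrt W(H^2G^2+HG)$ and $\eta=1/(2L)$. We have $\|\nabla^2p_\theta\|\le(H^2G^2+HG)p_\theta$, so $\Phi$ is $L$-smooth. A correction term in Step 3 equals $R(\tau)(\nabla p_{\theta_{t+1}}-\nabla p_{\theta_t})/p_{\theta_{t+1}}$. Its mean is $\nabla J(\theta_{t+1})-\nabla J(\theta_t)$. Integrating along the segment and using (3) bounds its second moment by $L^2\|\theta_{t+1}-\theta_t\|^2$.

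Let the rounding error in each estimate and each direction be at most $r\le1$. Write $\theta_{t+1}=\theta_t+\eta\bar g_t$ for the rounded step, and $Z_t=\mathbb E\|g_t-\nabla J(\theta_t)\|^2$. Projection does not increase the error and caps it at $2\sigma$. Hence $Z_0\le\sigma^2/B^2+O(r)$ and

$$Z_{t+1}\le\Big(1-\frac1B\Big)Z_t+\frac{\sigma^2}{B^3}+\frac1{4B}\mathbb E\|\bar g_t\|^2+O(r).$$

For $K\ge B$, summing gives

$$\sum_{t<K}Z_t\le\frac{2K\sigma^2}{B^2}+\frac14\sum_{t<K}\mathbb E\|\bar g_t\|^2+O(BKr).$$

*The ascent.* Smoothness gives

$$\mathbb E\Phi(\theta_{t+1})\ge\mathbb E\Phi(\theta_t)+\frac\eta2\mathbb E\|\nabla\Phi(\theta_t)\|^2+\frac\eta4\mathbb E\|\bar g_t\|^2-\eta Z_t-\eta r^2.$$

After summation the terms in $\bar g_t$ cancel, leaving

$$\frac1K\sum_{t<K}\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\frac{4L\Delta}K+\frac{4\sigma^2}{B^2}+O(Br).$$

Choose $B=\Theta(1/\epsilon)$, $K=B+\Theta(\Delta/\epsilon^2)$ and $r=\Theta(\epsilon^3)$ so that this is at most $\epsilon^2/100$. Except with probability $1/25$, the output has $\|\nabla\Phi\|\le\epsilon/2$, and so $\|\nabla J\|\le\epsilon$.

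Steps 2 and 3 use at most $B^2+2BK$ trajectories in expectation. Stopping at 25 times this number adds failure probability at most $1/25$. Steps have length $O(1)$, so the weights and summands in Step 3 are $O(1)$. Iterates and running sums therefore need $O(\log(d/\epsilon))$ bits per coordinate. □

### Proof of Lemma 4.2

Assume $N^3\lambda^{1/3}\le1/2$, since otherwise (6) is trivial. Unmarked probabilities and expectations refer to running the program on independent samples $\xi_i\sim Q$. States of probability zero can be ignored. Let $\mathcal H=L^2(\nu;\mathbb R^2)$, with norm $\|\cdot\|$, and write $|\cdot|$ for the norm of $\mathbb R^2$.

*Step 1: an auxiliary recursion.* We define deterministic vectors $X_i(v)\in\mathcal H$, and abbreviate $X_i=X_i(v_i)$. Their first component will approximate the likelihood ratio of the first process. Their second will approximate the difference of the two ratios, divided by $\rho$.

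Let $X_0=(1,0)$, and put

$$\bar X_i(\kappa)=X_i(\kappa)\,\mathbf 1\{\|X_i\|\le2\}\,\mathbf 1\{|X_i(\kappa)|\le\lambda^{-1/3}\},$$

$$U_i(\kappa)=\left[\mu_\kappa(\xi_i)\begin{pmatrix}1&0\\0&1\end{pmatrix}+\mu'_\kappa(\xi_i)\begin{pmatrix}0&0\\1&\rho\end{pmatrix}\right]\bar X_{i-1}(\kappa),\qquad X_i=\mathbb E[X_{i-1}+U_i\mid v_i].$$

Given $v_{i-1}$, the state $v_i$ is independent of $\xi_1,\dots,\xi_{i-1}$. Induction therefore gives

$$X_i-X_0=\mathbb E\Big[\sum_{j\le i}U_j\,\Big|\,v_i\Big]. \tag{7}$$

The two matrices have norms $1$ and at most $\sqrt2$. Thus $\|U_j\|\le5\gamma$, and $\|X_i\|\le2N$.

Let $e\in\mathcal H$ be determined by $\xi_1,\dots,\xi_{j-1}$. Applying (5) to $\mu$ and to $\mu'$ bounds the conditional root mean square of $\langle U_j,e\rangle$ by $(1+\sqrt2)\gamma\lambda^{1/2}\lambda^{-1/3}\|e\|$. By Chebyshev's inequality,

$$\Pr\Big(|\langle U_j,e\rangle|>\frac{5\gamma}N\|e\|\ \Big|\ \xi_1,\dots,\xi_{j-1}\Big)\le p_*:=N^2\lambda^{1/3}. \tag{8}$$

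*Step 2: the recursion stays bounded.* Fix $i$. For each state $v$, let $e_v$ be a unit vector in the direction of $X_i(v)-X_0$, chosen arbitrarily if this is zero. These are at most $2^S$ deterministic vectors. Let $\mathcal G$ be the event that both of the following hold:

- $|\langle U_j,U_{j'}\rangle|\le25\gamma^2/N$ for all $j'<j\le i$;
- for every $v$, the set $I_v=\{j\le i:|\langle U_j,e_v\rangle|>5\gamma/N\}$ has at most $S$ elements.

By (8) with $e=U_{j'}$, the first condition fails with probability at most $N^2p_*$. By repeated use of (8), any given $S+1$ indices all lie in $I_v$ with probability at most $p_*^{S+1}$. So the second condition fails with probability at most $2^S(Np_*)^{S+1}\le Np_*$. Hence $\Pr(\mathcal G^c)\le2N^4\lambda^{1/3}$.

On $\mathcal G$, the few large terms are almost orthogonal:

$$\Big\|\sum_{j\in I_v}U_j\Big\|^2\le25\gamma^2\big(|I_v|+|I_v|^2/N\big)\le50\gamma^2S.$$

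The remaining terms contribute at most $5\gamma$ to $\sum_j\langle U_j,e_v\rangle$. On $\mathcal G$ this sum is therefore at most $13\gamma\sqrt S$, for every $v$ simultaneously. It is always at most $5\gamma N\le N/20$. Taking the inner product of (7) with $e_{v_i}$ gives

$$\|X_i-X_0\|\le13\gamma\sqrt S+\frac N{20}\Pr(\mathcal G^c\mid v_i). \tag{9}$$

Markov's inequality yields $\Pr(\|X_i\|>2)\le2N^5\lambda^{1/3}$. When $\|X_i\|\le2$, the second truncation removes $L^1(\nu)$ mass at most $4\lambda^{1/3}$. Thus

$$\mathbb E\,\mathbb E_\nu|X_i-\bar X_i|\le4\lambda^{1/3}+2N\cdot2N^5\lambda^{1/3}\le8N^6\lambda^{1/3}. \tag{10}$$

*Step 3: comparison with the true ratios.* Let $L_i(\kappa)$ be the likelihood ratio of $v_i$ under the sample density $1+\mu_\kappa$. Let $Y_i$ and $\bar Y_i$ be the first components of $X_i$ and $\bar X_i$. Since $L_i=\mathbb E[L_{i-1}(1+\mu_\kappa(\xi_i))\mid v_i]$,

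$$L_i-Y_i=\mathbb E\big[(L_{i-1}-Y_{i-1})(1+\mu_\kappa(\xi_i))+(Y_{i-1}-\bar Y_{i-1})\mu_\kappa(\xi_i)\,\big|\,v_i\big].$$

The factor $1+\mu_\kappa(\xi_i)$ is nonnegative, has mean one, and is independent of the past. So the $L^1$ errors add, and (10) gives $\mathbb E\,\mathbb E_\nu|L_N-Y_N|\le N^7\lambda^{1/3}$.

The combination $Y_i'=X_{i,1}+\rho X_{i,2}$ satisfies the same recursion as $Y_i$, with $\mu+\rho\mu'$ in place of $\mu$. Since $2\gamma\cdot\sqrt2\cdot8\le1$, it approximates the second likelihood ratio $L_N'$ within the same bound. Finally, by (9),

$$\mathbb E_\nu\mathrm{TV}(P_\kappa,P'_\kappa)=\tfrac12\mathbb E\,\mathbb E_\nu|L_N-L_N'|\le\frac\rho2\mathbb E\|X_N-X_0\|+N^7\lambda^{1/3}\le7\rho\gamma\sqrt S+2N^7\lambda^{1/3}.\qquad\square$$

### Proof of Lemma 4.3

Set $\Lambda=C_0k^4$, $\delta=2\Lambda\epsilon$ and $A=C_1k^2\delta$, for large absolute constants $C_0,C_1$. Note that $T\le2^k$.

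*Step 1: ingredients.* Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\varphi(u)=h(u+1)-h(u),\qquad\bar\varphi(u)=h(2+u)h(2-u),$$

$$f(u)=\int_0^u(1-2h(u'))\,du',\qquad q(u)=2\int_0^uh(3-|u'|)\,du'.$$

The function $\varphi$ is nonnegative, vanishes outside $(-1,1)$, and satisfies $\sum_{t\ge1}\varphi(u-t)=h(u)$. The function $\bar\varphi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The function $q$ is odd and nondecreasing, with $|q|\le6$ and $q'=2$ on $[-2,2]$.

For $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$. The *children* of $t$ are

$$\mathrm{Ch}(t)=\{s\ge1:s+\ell(s)=t\}=\{t-2^j:1\le2^j<\ell(t)\},$$

and $\mathrm{Ch}(0)=\emptyset$. We use two facts:

$$\ell(t)-\sum_{s\in\mathrm{Ch}(t)}\ell(s)=1,\qquad\sum_{t=1}^T\ell(t)\le(k+1)T. \tag{11}$$

Put $\mathcal N(t)=(\{t-1,t,t+1\}\cap[1,T])\cup\mathrm{Ch}(t)$. This set has at most $k+3$ elements.

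*Step 2: the path.* We use a *clock* $\zeta\in\mathbb R$ and $4(k+1)$ *registers* in $\mathbb R^m$, for a total of $D=1+4(k+1)m$ coordinates. Index $t$ is assigned the register labeled $(\ell(t),\,t/\ell(t)\bmod8)$, which we denote by $z^t$. Let $\tilde z^t_i=\kappa_{t,i}z^t_i$, and define

$$B_t=\prod_{i=1}^mh(\tilde z_i^t-1),\qquad\bar B_t=\prod_{i=1}^mh(\tilde z_i^t),\qquad w_t(\zeta)=\int_{\zeta-t-\ell(t)}^{\zeta-t}\varphi(u)\,du\in[0,1].$$

Set $\bar B_0=1$. Observe that $B_t>0$ implies $\bar B_t=1$. Define

$$
\begin{aligned}
F(\zeta,z)={}&Af(\zeta)+\delta\sum_{i=1}^{D-1}f(z_i)+2A\sum_{t=1}^T\ell(t)w_t(\zeta)B_t\\
&+\delta\sum_{t=0}^T\bar\varphi(\zeta-t)\bar B_t\sum_{s\in\mathcal N(t)}\sum_{i=1}^m\big(6+q(\tilde z_i^s)\big).
\end{aligned}\tag{12}
$$

The third term rewards holding keys. The last term lets a correctly held key pull the registers of its neighbors toward their keys.

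Key $s$ affects $F$ only when $s-3<\zeta<s+\ell(s)+2$. Indices that share a register differ by at least $8\ell(s)$, so their intervals are disjoint. Consequently, when key $s$ is in use, the last two terms of (12) are nondecreasing in each $\tilde z_i^s$.

Let $P=2T+4$. Let $\beta$ be the smooth even function determined by

$$\beta(u+P)=-\beta(u),\qquad\beta'(u)=-h(u-T+1)\ \text{ on }[0,P/2].$$

Then $|\beta|\le3$. Also, $\beta'=0$ on $[-T+1,T-1]$, and $|\beta'(u)|=1$ for $T\le|u|\le P/2$.

**Claim.** *If $u=(\zeta,z)\in[-T,T]^D$ and $|\partial_iF(u)+\beta'(u_i)|<\delta$ for all $i$, then $\operatorname{sign}z^T=\kappa_T$.*

Call an integer $t$ *current* if $|\zeta-t|<1$. There is either one current integer or two consecutive ones. We first show that

$$t\ge0\text{ is current and }\bar B_t=1\quad\Longrightarrow\quad B_s=\bar B_s=1\text{ for all }s\in\mathcal N(t). \tag{13}$$

Suppose instead that some $\tilde z=\tilde z_i^s$ is at most 2. The derivative of $F+\sum_j\beta(u_j)$ with respect to $\tilde z$ is at least

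$$\delta\kappa_{s,i}f'(z_i^s)+\delta q'(\tilde z)+\beta'(\tilde z).$$

The last summand is nonnegative. If $|\tilde z|\le2$, the first two sum to at least $-\delta+2\delta$. If $\tilde z<-2$, the first equals $\delta$ and the second is nonnegative. Both cases contradict the hypothesis, which proves (13).

Next, grouping the terms of $w_s'$ gives

$$\partial_\zeta F=A(1-2h(\zeta))+2A\sum_{t=1}^T\varphi(\zeta-t)\Big[\ell(t)B_t-\sum_{s\in\mathrm{Ch}(t)}\ell(s)B_s\Big]+E. \tag{14}$$

Here $E$ comes from the last term of (12). At most four values of $t$ contribute to it, so $|E|=O(k^2\delta)\le A-\delta$ for large $C_1$.

Suppose that every current $t$ has $t\ge1$ and $B_t=0$. Then $\zeta\ge1$, and the current brackets in (14) are nonpositive. Thus $\partial_\zeta F\le-\delta$ and $\beta'(\zeta)\le0$, a contradiction.

So some current $t$ has $t\le0$ or $B_t>0$. If there is a current $t'\ge1$, then $t\ge0$ and $t'\in\mathcal N(t)$. Applying (13) to $t$ and then to $t'$ shows that $B_{t'}=1$, and that $B_s=1$ for every child $s$ of $t'$. By (11), every current bracket equals 1. Therefore $\partial_\zeta F=A+E\ge\delta$.

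The hypothesis now forces $\beta'(\zeta)<0$, that is, $\zeta>T-1$. Then $T$ is current and $B_T=1$. This proves the claim.

*Step 3: periodic extension.* Let $d=2D-1$. Write $\theta=Pn+u$ with $n\in\mathbb Z^d$ and $u\in[-P/2,P/2)^d$. At least $D$ of the signs $(-1)^{n_i}$ share a value $\varsigma$. Let $I$ consist of the first $D$ such indices. For a smooth function $\Psi$ on $\mathbb R^D$, define

$$(\mathcal L\Psi)(\theta)=\varsigma\,\Psi(u_I)\prod_{i=1}^dh(T+1-|u_i|).$$

This is smooth on $\mathbb R^d$ because it vanishes near the cell boundaries. Put

$$V(\theta)=\sum_{i=1}^d\beta(\theta_i)+\mathcal LF(\theta).$$

By (11), $F$ and its partial derivatives are $O(kAT)=O(c_0)$ on $[-T-1,T+1]^D$. For small $c_0$, all partial derivatives of $\mathcal LF$ therefore have magnitude at most $1/2$.

Suppose $\|\nabla V(\theta)\|<\delta\le1/2$. Then all $|u_i|<T$, since otherwise $|\beta'(\theta_i)|=1$. Near $\theta$, the dependence of $V$ on $u_I$ is thus $\varsigma[F(u_I)+\sum_{i\in I}\beta(u_i)]$. By the claim, $\kappa_T$ can be read from $u_I$.

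*Step 4: the policy class and the environment.* Let $F_0$ consist of the first two terms of (12) and the $t=0$ part of the last. It does not depend on any unknown key. For $1\le t\le T$ and $\sigma\in\{\pm1\}^m$, define key-independent features $F_{t,\sigma,j}$ and coefficients as follows:

| Feature $F_{t,\sigma,j}$ | Coefficient $c_{t,j}$ |
|---|---|
| $w_t(\zeta)\prod_ih(\sigma_iz_i^t-1)$ | $2A\ell(t)$ |
| $\bar\varphi(\zeta-t)\prod_ih(\sigma_iz_i^t)$ | $6\delta m\cdot\#\mathcal N(t)$ |
| $\bar\varphi(\zeta-t)\,q(z^s_{i'})\prod_ih(\sigma_iz_i^t)$, for each $s\in\mathcal N(t)$ and $i'\le m$ | $\delta\kappa_{s,i'}$ |

Since $q$ is odd, $F=F_0+\sum_{t,j}c_{t,j}F_{t,\kappa_t,j}$. For large $C_1$ we have $\gamma_t\le3A\ell(t)$, so (11) gives $\sum_t\gamma_t\le6kAT$.

There are $2^{O(k)}$ triples $(t,\sigma,j)$. Assign them distinct nonconstant parities $\chi_{t,\sigma,j}$ of $O(k)$ bits. This gives (b), and the density in (a) is positive for small $c_0$. Define the policy class by

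$$\pi_\theta(a|x)=\frac{1+a\psi_\theta(x)}2,\qquad\psi_\theta(x)=\frac1\Lambda\Big[4\sum_{i=1}^d\beta(\theta_i)+4\mathcal LF_0(\theta)+\sum_{t,\sigma,j}\chi_{t,\sigma,j}(x)\,\mathcal LF_{t,\sigma,j}(\theta)\Big].$$

A feature and all its derivatives vanish unless $\sigma=\operatorname{sign}z^t$. At a given clock value, only $O(k)$ indices $t$ contribute to the first row of the table, and at most four contribute to the other rows. Thus $O(k^2)$ features contribute at any $\theta$.

Each lifted feature has partial derivatives $O(1)$ up to order two. So its value, gradient norm and Hessian norm are $O(d)=O(k^2)$. The same bound holds for the first two terms in the bracket. For large $C_0$, it follows that $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ are at most $1/3$. Hence $\pi_\theta\in[1/3,2/3]$, and (3) holds with $G=1$ and $W=2$.

Orthogonality of parities gives $J(\theta)=\mathbb E[y\psi_\theta(x)]=V(\theta)/\Lambda$. An $\epsilon$-stationary point of $J$ thus has $\|\nabla V\|\le\delta/2$, and Step 3 gives (c). □

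### Proof of the main theorem 4.4

Let $c_1=\min\{c_0,1/1800\}$ and

$$S_0=\big\lfloor(c_1/(4kA))^2\big\rfloor=\Theta(k^{-14}\epsilon^{-2}).$$

First suppose $S\le S_0$. Apply Lemma 4.3 with $T=\lfloor c_1/(kA\sqrt S)\rfloor\ge4$, and draw $\kappa_2,\dots,\kappa_T$ independently and uniformly. Then $\Gamma=\sum_t\gamma_t$ satisfies $\Gamma\sqrt S\le1/300$. Put

$$n=\Big\lfloor\frac1{100\delta^2}\Big\rfloor,\qquad N=(T-2)n=\Omega\Big(\frac1{k^{15}\epsilon^3\sqrt S}\Big).$$

We show that $N$ trajectories do not suffice.

A trajectory of any behavior policy can be generated from $\xi=(x,y)$ and the learner's seed. We may therefore give the learner independent samples $\xi_1,\dots,\xi_N$. By averaging over the seed, we may assume it is deterministic.

*Step 1: delaying the signals.* Divide the stream into $T-2$ epochs of $n$ samples. For $2\le s\le T+1$, let $\mathsf H_s$ be the experiment in which, during epoch $e$, signal $\mu_t$ appears in the density exactly when $t\le e$ or $t\ge s$.

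Then $\mathsf H_2$ is the true experiment. In $\mathsf H_{T+1}$ only the signals $t\le T-2$ appear, and they do not involve $\kappa_T$. In that experiment, a guess of $\kappa_T$ is correct with probability $2^{-m}$.

*Step 2: comparing consecutive experiments.* Fix $2\le s\le T$. The experiments $\mathsf H_s$ and $\mathsf H_{s+1}$ differ only in the presence of $\mu_s$ before epoch $s$. Afterwards, given the keys, they evolve in the same way. It suffices to compare the joint law of the keys and the state at the end of epoch $\min\{s-1,T-2\}$.

Condition on $\kappa_1,\dots,\kappa_{s-1}$. In an epoch $e\le s-1$, write the density as $1+\mu^{\rm known}+\mu^{\rm hint}+\mu^{\rm hidden}$, where:

- $\mu^{\rm hint}$ is zero unless $e=s-1$, when it consists of the $m$ terms of $\mu_{s-1}$ with coefficients $\delta\kappa_{s,i}$;
- $\mu^{\rm known}=y/4+\sum_{t\le e}\mu_t-\mu^{\rm hint}$ depends only on the conditioned keys;
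- $\mu^{\rm hidden}$ equals $\sum_{t\ge s}\mu_t$ in $\mathsf H_s$ and $\sum_{t>s}\mu_t$ in $\mathsf H_{s+1}$.

Each part has mean zero under the uniform law $Q$ and magnitude at most $1/3$. So each sample can be generated by choosing uniformly among three streams, independent given the keys, with densities $1+3\mu^{\rm known}$, $1+3\mu^{\rm hint}$ and $1+3\mu^{\rm hidden}$.

Condition also on these choices and on the first two streams. Their joint law with the keys is the same in both experiments. The learner is now a deterministic $S$-bit program reading the third stream. Let $\nu$ be the conditional law of $(\kappa_s,\dots,\kappa_T)$, and let

$$\lambda=\max_{t\ge s}\max_\sigma\nu(\kappa_t=\sigma).$$

*Step 3: one epoch of hints leaves $\lambda$ small.* Only the law of $\kappa_s$ is changed by the conditioning, through at most $n$ hint samples. Let $\mathcal R_\sigma$ be their likelihood ratio relative to $Q$ when $\kappa_s=\sigma$. Orthogonality gives $\mathbb E_Q\mathcal R_\sigma^2\le(1+9m\delta^2)^n\le e^{0.09m}$. By Bayes' rule,

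$$\mathbb E\lambda=2^{-m}\,\mathbb E_Q\max_\sigma\mathcal R_\sigma\le2^{-m}\Big(\sum_\sigma\mathbb E_Q\mathcal R_\sigma^2\Big)^{1/2}\le2^{-m/3}.$$

Jensen's inequality then gives $\mathbb E\lambda^{1/3}\le2^{-m/9}$.

*Step 4: the hidden signals are faint.* For $t\ge s$ and any function $u$ of the hidden keys, orthogonality and Cauchy–Schwarz give

$$\mathbb E_Q\big(\mathbb E_\nu[u\,c_{t,j}\,y\chi_{t,\kappa_t,j}(x)]\big)^2=\sum_\sigma\big(\mathbb E_\nu[u\,c_{t,j}\mathbf 1\{\kappa_t=\sigma\}]\big)^2\le|c_{t,j}|^2\lambda\,\mathbb E_\nu u^2.$$

By the triangle inequality, $\mu_t$ is $(\gamma_t,\lambda)$-faint. Apply Lemma 4.2 with

$$\mu=3\sum_{t>s}\mu_t,\qquad\mu'=\frac{3\Gamma}{\gamma_s}\mu_s,\qquad\rho=\frac{\gamma_s}\Gamma,\qquad\gamma=3\Gamma.$$

Averaging over the conditioning, the joint laws of the keys and the final state in $\mathsf H_s$ and $\mathsf H_{s+1}$ are at distance at most $21\gamma_s\sqrt S+2N^72^{-m/9}$.

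*Step 5: conclusion.* Sum over $s$, using $T\le2^k$, $N\le2^{3k}$ and $m=250k$. In the true experiment, the learner can guess $\kappa_T$ with probability at most

$$2^{-m}+21\Gamma\sqrt S+2TN^72^{-m/9}\le2^{-m}+0.07+2^{1-5k}\le\frac1{10}.$$

By Lemma 4.3(c), this also bounds the probability of an $\epsilon$-stationary output. Since $S\le S_0\le\epsilon^{-2}$, the theorem follows in this case.

Finally, let $S>S_0$, and use the instance built for $S_0$. A sample $\xi$ has $b_0=O(k)$ bits. Any learner that uses at most

$$\min\{2n,\lfloor S_0/b_0\rfloor\}=\Omega(k^{-15}\epsilon^{-2})$$

trajectories can be simulated with $S_0$ bits by storing all its samples. It therefore succeeds with probability at most $1/10$. In this range $\epsilon^{-2}+\epsilon^{-3}/\sqrt S=O(k^7\epsilon^{-2})$, which gives the stated bound. □
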